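# A SHORT PROOF OF THE IDENTIFIABILITY OF RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Al-Falou and Trummer that the input-output map of a minimal admissible Elman network determines its weights up to permutations and sign changes. The activation function can be erased from any linear relation between the neurons of two networks, and this replaces the layer-by-layer reconstruction of the network. The same argument covers the Heaviside function.

## 1. INTRODUCTION

Before a recurrent neural network is fitted to a time series, one would like to know how far its input-output behavior determines its parameters. For feedforward networks with one hidden layer this is a question about linear independence of neurons (Sussmann, 1992; Albertini, Sontag, and Maillot, 1993; Kůrková and Kainen, 1994). Recurrent networks are harder, because a neuron may reach the output only through a long chain of other neurons.

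The basic uniqueness results for recurrent networks are due to Albertini and Sontag (1993, 1994a) and Albertini and Dai Pra (1995). Al-Falou and Trummer (2003), henceforth AT, introduced an independence property that depends on a rational function $g$. Their main result, Theorem 4.4, gives uniqueness up to permutations and sign changes when $g(x)\neq\text{constant}/x$. Their proof matches the neurons seen directly at the output, shows that the matching does not depend on the test input, and constructs a basis of reachable states. It then works through the remaining neurons by an induction over layers, a method that they attribute to Albertini and Dai Pra.

Our proof needs none of these steps. We consider all linear relations between the states of two equivalent networks at once. Erasing the activation function from a relation produces new relations. The neurons that occur in relations therefore form a subnetwork, which by minimality is the whole network. The weights can then be read off from a single linear identity.

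Theorems 4.4 and 4.5 and Corollary 4.6 below carry the same numbers as their counterparts in AT. No earlier result on neural networks is used in the proofs.

## 2. NOTATION AND DEFINITIONS

Fix an odd function $\sigma:\mathbb R\to\mathbb R$, applied to vectors entry by entry. A system $\Sigma=(A,B,C)$ of dimension $n$ with initial state $x_0$ evolves by

$$x_{t+1}=\sigma(Ax_t+Bu_t),\qquad y_t=Cx_t,\qquad t\ge 0, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $y_t\in\mathbb R^p$. The system of dimension zero has zero output. We write $A_i$ and $B_i$ for the $i$th rows of $A$ and $B$, and a prime denotes transposition. The members of a family are *distinct up to sign* if no two of them are equal or opposite. We write $b\parallel\tilde b$ if the rows $b$ and $\tilde b$ are nonzero and proportional.

**DEFINITION 2.1.** *Let $g$ be an odd or even rational function. We say that $\sigma$ has the $g$-independence property ($g$-IP) if the functions $\xi\mapsto\sigma(a_k+b_k\xi)$, $k=1,\dots,N$, are linearly independent whenever the real numbers $b_k$ are neither zero nor poles of $g$ and the numbers $a_kg(b_k)$ are distinct up to sign.*

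**DEFINITION 2.2.** *The matrix $B$ is admissible if its rows are nonzero and distinct up to sign. It is strongly admissible if, in addition, no two rows are proportional.*

**DEFINITION 2.3.** *Two initialized systems are observationally equivalent if every input sequence produces the same output sequence in both. A system is minimal if for no initial state is it observationally equivalent to an initialized system of smaller dimension.*

Let $\mathcal G_n$ be the group of $n\times n$ signed permutation matrices. Each $G\in\mathcal G_n$ commutes with $\sigma$, so the *relabeling*

$$(A,B,C,x_0)\mapsto(GAG',\,GB,\,CG',\,Gx_0) \tag{2}$$

preserves the input-output map.

The main theorem requires no regularity of $\sigma$. For Theorem 4.5 we need the notion of a sigmoid, which AT use without a formal definition.

**DEFINITION 2.4.** *The odd function $\sigma$ is a sigmoid if it is locally integrable and has a finite limit $L\ne0$ at $+\infty$.*

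This includes every bounded monotone odd function other than zero, and in particular the Heaviside function $H(x)=\operatorname{sign}x$.

## 3. TWO BASIC OBSERVATIONS

We first isolate the only consequence of minimality that we need. Call $I\subseteq\{1,\dots,n\}$ *closed* if all rows of $C$, and all rows $A_i$ with $i\in I$, are supported in $I$. The complements of closed sets correspond to the invariant coordinate subspaces of Albertini and Sontag (1994b).

**LEMMA 3.1.** *In a minimal system the only closed set is $\{1,\dots,n\}$.*

**Proof.** The coordinates in a closed set $I$ evolve without reference to the others and determine the output. They thus form an observationally equivalent system of dimension $|I|$. ■

Next we drive two initialized systems $(\Sigma,x_0)$ and $(\tilde\Sigma,\tilde x_0)$ by a common input. This is a standard device in realization theory. For feedforward networks, Vlačić and Bölcskei (2022) similarly merge networks and study linear dependences in the result. Let $P$ be the set of all pairs $(x_t,\tilde x_t)$ obtained from all common input sequences at all times $t\ge0$.

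**DEFINITION 3.2.** *A relation is a pair of row vectors $(c,\tilde c)$ such that $cx=\tilde c\tilde x$ for all $(x,\tilde x)\in P$.*

Observational equivalence says precisely that corresponding rows of $C$ and $\tilde C$ form relations. The successor of a pair in $P$ under any input is again in $P$. Hence every relation $(c,\tilde c)$ and every $(x,\tilde x)\in P$ satisfy

$$\sum_i c_i\,\sigma(A_ix+B_iu)=\sum_j\tilde c_j\,\sigma(\tilde A_j\tilde x+\tilde B_ju)\qquad\text{for all }u\in\mathbb R^m. \tag{3}$$

## 4. IDENTIFICATION OF THE WEIGHTS

We begin with lemmas that remove $\sigma$ from (3). The first two serve the main theorem, and the third is used only for Theorem 4.5. In all three, $\ell_k(u)=a_k+b_ku$, $k=1,\dots,N$, are affine functions on $\mathbb R^m$, with row vectors $b_k$.

**LEMMA 4.1.** *Let $\sigma$ have the $g$-IP, where $h(x)=xg(x)$ is not constant. If the $\ell_k$ are nonconstant and distinct up to sign, then $1,\sigma(\ell_1),\dots,\sigma(\ell_N)$ are linearly independent.*

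**Proof.** As in Sussmann (1992), we restrict to a generic line. We claim that the rational functions

$$r_k(z,v)=\ell_k(z)\,g(b_kv),\qquad (z,v)\in\mathbb R^m\times\mathbb R^m,$$

are distinct up to sign. Suppose that $r_k=\pm r_l$ with $k\neq l$. Fixing $v$ with $g(b_kv)$ and $g(b_lv)$ finite and nonzero gives $\ell_k=\lambda\ell_l$, where $\lambda\notin\{0,1,-1\}$. Then $b_k=\lambda b_l$ and $\lambda g(\lambda x)=\pm g(x)$, so $h(\lambda x)^2=h(x)^2$. The rational function $h^2$ therefore takes a single value along an infinite geometric progression and is constant, a contradiction.

A finite product of nonzero polynomials is nonzero. We can thus choose $(z,v)$ such that no $b_kv$ is zero or a pole of $g$ and the numbers $r_k(z,v)$ are distinct up to sign. On the line $u=z+\xi v$ the functions $\sigma(\ell_k)$ become $\sigma(\ell_k(z)+\xi\,b_kv)$, so they are independent by the $g$-IP.

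Finally, suppose that $F=\sum_k c_k\sigma(\ell_k)$ is constant. Choose $d$ outside the finitely many hyperplanes $\ell_k(d)=\pm\ell_l(0)$, $1\le k,l\le N$. The $2N$ functions $\ell_k(u)$ and $\ell_k(u+d)$ are then distinct up to sign. Applying the independence just proved to $F(u+d)-F(u)=0$ gives $c_k=0$ for all $k$. ■

**LEMMA 4.2.** *Let $\sigma$ be as in Lemma 4.1, and let the $\ell_k$ be arbitrary. If $\sum_kc_k\sigma(\ell_k)=0$, then for every row $b\ne0$*

$$\sum_{k:\;b_k=\pm b}c_k\ell_k=0.$$

**Proof.** Neither sum changes if we replace $(c_k,\ell_k)$ by $(-c_k,-\ell_k)$ or merge terms with the same $\ell_k$. We may therefore assume that the $\ell_k$ are distinct up to sign. Lemma 4.1 then gives $c_k=0$ whenever $b_k\neq0$. ■

**LEMMA 4.3.** *Let $\sigma$ be a sigmoid, and let the $\ell_k$ be arbitrary. If $\sum_kc_k\sigma(\ell_k)=0$, then for every row $b\neq0$*

$$\sum_{k:\;b_k\parallel b}\frac{c_k\ell_k}{\|b_k\|}=0.$$

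**Proof.** Since $\sigma$ is odd, for real $a$ and $\beta\neq0$ we have

$$\int_{-T}^{T}\sigma(a+\beta\xi)\,d\xi=\frac1{|\beta|}\int_{|\beta|T-a}^{|\beta|T+a}\sigma(s)\,ds\;\longrightarrow\;\frac{2La}{|\beta|}\qquad(T\to\infty).$$

Take any $z$, and any $v$ such that $b_kv\ne0$ for all nonzero $b_k$. Integrate the hypothesis along $u=z+\xi v$, $|\xi|\le T$. The terms with $b_k=0$ contribute a constant multiple of $T$, which must vanish because the other terms converge. Hence

$$\sum_{k:\;b_k\ne0}\frac{c_k\ell_k(z)}{|b_kv|}=0.$$

Choose $v_0\in\ker b$ with $b_kv_0\neq0$ for every nonzero $b_k$ not proportional to $b$. This is possible because $\ker b$ is not a finite union of proper subspaces. Multiply the last equation by $|bv|/\|b\|$ and let $v\to v_0$ through the dense set of allowed $v$. The terms with $b_k\parallel b$ equal $c_k\ell_k(z)/\|b_k\|$, and the others tend to zero. ■

**THEOREM 4.4.** *Let $\sigma$ have the $g$-IP with $g(x)\ne\text{constant}/x$. Let $\Sigma=(A,B,C)$ be minimal of dimension $n$ with $B$ admissible, and let $\tilde\Sigma=(\tilde A,\tilde B,\tilde C)$ be any system of dimension $n$. Then $(\Sigma,x_0)$ and $(\tilde\Sigma,\tilde x_0)$ are observationally equivalent if and only if, for some $G\in\mathcal G_n$,*

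$$\tilde A=GAG',\qquad\tilde B=GB,\qquad\tilde C=CG',\qquad x_0-G'\tilde x_0\in\ker A\cap\ker C. \tag{4}$$

**Proof.** If (4) holds, a relabeling reduces us to the case where $G$ is the identity. The systems then have the same matrices, the same output at time $0$, and the same state at time $1$, so they are equivalent. We prove the converse in three steps.

(i) *Erasing $\sigma$.* Put $J_i=\{j:\tilde B_j=\pm B_i\}$. These sets are disjoint because $B$ is admissible. Apply Lemma 4.2 to (3) with $b=B_i$. By admissibility only the $i$th term remains on the left, so

$$c_i(A_ix+B_iu)=\sum_{j\in J_i}\tilde c_j(\tilde A_j\tilde x+\tilde B_ju) \tag{5}$$

for every relation $(c,\tilde c)$, every $(x,\tilde x)\in P$, and every $u$.

(ii) *Every neuron has a partner.* Let $I$ be the union of the supports of $c$ over all relations $(c,\tilde c)$. The rows of $C$ are supported in $I$. Given $i\in I$, choose a relation and scale it so that $c_i=1$. The left side of (5) then depends on $u$, so $J_i\neq\emptyset$. Setting $u=0$ shows that

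$$\Big(A_i,\ \sum_{j\in J_i}\tilde c_j\tilde A_j\Big)\quad\text{is a relation}, \tag{6}$$

so $A_i$ is supported in $I$. Thus $I$ is closed, and $I=\{1,\dots,n\}$ by Lemma 3.1. The sets $J_1,\dots,J_n$ are now disjoint nonempty subsets of $\{1,\dots,n\}$, hence singletons.

(iii) *Reading off the weights.* By (ii) we may relabel $\tilde\Sigma$ so that $\tilde B=B$. Steps (i) and (ii) apply to the relabeled system, with $J_i=\{i\}$. The coefficient of $u$ in (5) gives $c_iB_i=\tilde c_iB_i$ for all $i$. Hence *$c=\tilde c$ for every relation*, and in particular $C=\tilde C$. The relation (6) now reads $(A_i,\tilde A_i)$, so $A=\tilde A$. Evaluating these relations at $(x_0,\tilde x_0)\in P$ gives $Cx_0=C\tilde x_0$ and $Ax_0=A\tilde x_0$. Undoing the relabeling yields (4). ■

AT state the next theorem for sigmoids that have the $g$-IP with $g(x)=\text{constant}/x$. For sigmoids in the sense of Definition 2.4, the independence assumption can be dropped.

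**THEOREM 4.5.** *Let $\sigma$ be a sigmoid. Let $\Sigma$ be minimal of dimension $n$ with $B$ strongly admissible, and let $\tilde\Sigma$ be any system of dimension $n$. If $(\Sigma,x_0)$ and $(\tilde\Sigma,\tilde x_0)$ are observationally equivalent, then*

$$\tilde A=G\Lambda AG',\qquad\tilde B=G\Lambda B,\qquad\tilde C=CG',\qquad x_0-G'\tilde x_0\in\ker A\cap\ker C \tag{7}$$

*for some $G\in\mathcal G_n$ and some diagonal matrix $\Lambda$ with positive diagonal entries.*

**Proof.** The sets $J_i=\{j:\tilde B_j\parallel B_i\}$ are disjoint by strong admissibility. For $j\in J_i$ put $\lambda_j=\|\tilde B_j\|/\|B_i\|$. Lemma 4.3, applied to (3) with $b=B_i$, gives

$$c_i(A_ix+B_iu)=\sum_{j\in J_i}\frac{\tilde c_j}{\lambda_j}(\tilde A_j\tilde x+\tilde B_ju). \tag{8}$$

Step (ii) above, with $\tilde c_j/\lambda_j$ in place of $\tilde c_j$ in (6), shows that each $i$ admits a relation with $c_i=1$ and that the $J_i$ are singletons. Relabel $\tilde\Sigma$ so that $J_i=\{i\}$ and $\tilde B=\Lambda B$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

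The coefficient of $u$ in (8) gives $c=\tilde c$ for every relation, so $C=\tilde C$. Taking $c_i=1$ and $u=0$ shows that $(A_i,\tilde A_i/\lambda_i)$ is a relation, so $\tilde A=\Lambda A$. Evaluation at $(x_0,\tilde x_0)$ again gives $Cx_0=C\tilde x_0$ and $Ax_0=A\tilde x_0$. Undoing the relabeling yields (7). ■

**COROLLARY 4.6.** *Let $\sigma=H$, and let $\Sigma$ and $\tilde\Sigma$ be as in Theorem 4.5. Then (7) is necessary and sufficient for observational equivalence.*

**Proof.** Necessity is Theorem 4.5. Since $H(\Lambda z)=H(z)$, replacing $(A,B)$ by $(\Lambda A,\Lambda B)$ does not change (1). Sufficiency then follows as in Theorem 4.4. ■

**Remark 4.7.** In Theorem 4.5 the $(1/x)$-IP cannot replace the sigmoid assumption. The function $\sigma(x)=x^{1/3}$ has this property, because $\sigma(a+b\xi)$ fails to be differentiable exactly at $\xi=-a/b$. The minimal scalar systems $(0,1,2)$ and $(0,8,1)$, started at zero, both produce $y_0=0$ and $y_{t+1}=2u_t^{1/3}$. Yet $\tilde C\neq\pm C$.

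## 5. DISCUSSION

The proof of Theorem 4.4 is short because it never asks which neuron of $\tilde\Sigma$ cancels a given neuron of $\Sigma$ in (3). A priori the answer depends on the state, and several neurons may take part. The sum in (5) covers all these possibilities with coefficients that do not depend on the state, and so it is again a relation. For the same reason we need not assume that $\tilde\Sigma$ is minimal or that $\tilde B$ is admissible.

The argument has two by-products. First, steps (i) and (ii) produce $n$ disjoint nonempty sets $J_i$ whatever the dimension of $\tilde\Sigma$, provided that $\Sigma$ has no proper closed set. For $\sigma$ as in Theorem 4.4, a system with admissible $B$ is therefore minimal exactly when it has no proper closed set. This recovers the criterion of Albertini and Dai Pra (1995), stated as Theorem 3.2 in AT.

Second, the conclusion of Lemma 4.1 for $m=1$ is the classical independence property of Albertini, Sontag, and Maillot (1993). That property in turn implies the $g$-IP, because $(a,b)=\pm(\tilde a,\tilde b)$ forces $ag(b)=\pm\tilde ag(\tilde b)$ when $g$ is odd or even. All choices of $g$ other than $\text{constant}/x$ therefore define the same class of activation functions, namely the classical one.
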